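# Minimax Rates of Convergence for Functional Partially Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess hinge risk for classification with a functional predictor and a sparse high-dimensional vector predictor. The result covers every source exponent, including the non-attainable case left open by Zhang, Zhao and Lian (2022), and one data-driven estimator attains it. The rate has a phase transition: it is governed by the lower growth of the risk for smooth targets and by the upper growth for rough ones. Under the same conditions, the linear part alone is as hard to estimate as the whole parameter, up to a logarithmic factor. Under a two-sided approximate convexity condition, it can instead be estimated at the rate $\sqrt{s\log(ep/s)/n}$, also for a range of non-attainable targets.

**Keywords:** Adaptation; Minimax rate; Non-attainable case; Support vector classification.

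## 1. Introduction

A support vector machine (SVM) fits a score by minimizing a penalized hinge loss $h(x)=(1-x)_+$. When the features are a curve $X\in L^2=L^2([0,1])$ and a long vector $\mathbf z\in\mathbb R^p$, the natural score is $\langle X,f\rangle+\mathbf z^{\rm T}\beta$. We ask how fast $(f,\beta)$ can be learned, and when $\beta$ can be learned faster than $f$.

Zhang, Zhao and Lian (2022), henceforth ZZL, studied the minimizer of
$$\frac1n\sum_{i=1}^n h\big(y_i(\langle X_i,f\rangle+\mathbf z_i^{\rm T}\beta)\big)+\lambda_1\|f\|^2+\lambda_2\|\beta\|_1 .$$
Suppose that the covariance eigenvalues of $X$ decay like $j^{-\alpha}$, that the target has source exponent $r\in[0,1/2]$ and sparsity $s$, and that the risk grows at least like the $\xi$th power of the distance to the target. Put
$$a=\alpha(r+1/2),\qquad \xi'=\xi/(\xi-1).$$
Their Theorem 1 bounds the excess risk by
$$n^{-\frac{a\xi}{(2a+1)(\xi-1)}}+(s\log p/n)^{\xi'/2}.\tag{1}$$
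Their Theorem 2 states the rate $\sqrt{s\log p/n}$ for the linear part under an approximate convexity assumption. They give no lower bounds and leave open the non-attainable case, in which the target is not in $L^2$. Our contributions are as follows.

- We replace (1) by the exact minimax rate for every $r>-1/2$. This settles the non-attainable case and removes the saturation at $r=1/2$. In the range of (1), the first exponent becomes $a\xi/(2a(\xi-1)+1)$, which is strictly larger when $\xi>2$, and $\log p$ becomes $\log(ep/s)$. The estimator does not use $\alpha,r,\xi,s$ or any constant in the assumptions.

- Xia et al. (2021) asked whether the linear part has a rate that is free of the capacity parameter. In the functional model, the answer is no without further assumptions. Even for $p=2$, no estimator of $\beta$ beats the overall rate by more than a factor $\log^2n$.

- With a two-sided approximate convexity assumption, we obtain the rate $\sqrt{s\log(ep/s)/n}$ for the linear part whenever $a>1/2$. Neither the target nor the projections of $\mathbf z$ on $X$ need to lie in $L^2$.

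Some parts of the upper bound have precedents. For $r=0$, our exponent is the familiar one under a margin condition (Steinwart and Christmann, 2011; Chinot et al., 2020). The factor $\log(ep/s)$ was obtained in purely linear models by Bellec et al. (2018) and, for Lipschitz losses, by Alquier et al. (2019). Schölpple et al. (2026) allow targets outside the hypothesis space, and note that their rates based on the Lipschitz property alone are then not minimax. For least squares, partially linear models were treated by Müller and van de Geer (2015), Yu et al. (2019) and Lv et al. (2021). We are not aware of earlier versions of the phase transition in Theorem 1, or of Theorems 2 and 3.

Section 2 treats the overall rate and Section 3 the linear part. Section 4 verifies the assumptions in a Gaussian model. Section 5 discusses reproducing kernel Hilbert spaces (RKHS) and the remaining gaps.

## 2. Functional estimation beyond the $L^2$ space with a high-dimensional linear part

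Write $W=(X,\mathbf z)$, $\theta=(f,\beta)$, $\langle W,\theta\rangle=\langle X,f\rangle+\mathbf z^{\rm T}\beta$ and $\|\theta\|_P^2=E\langle W,\theta\rangle^2$. Let
$$\Gamma=E[X\otimes X]=\sum_js_j\,e_j\otimes e_j,\qquad s_1\ge s_2\ge\dots>0 .$$
Let $\mathcal H_\Gamma$ be the Hilbert space of series $f=\sum_jf_je_j$ with $\|f\|_\Gamma^2=\sum_js_jf_j^2<\infty$. For such $f$, the variable $\langle X,f\rangle$ is defined as a mean-square limit. The source condition is
$$\sum_js_j^{-2r}f_{0j}^2\le C_0.\tag{2}$$
For $r<0$ it allows $f_0\notin L^2$.

Fix $\alpha>1$, $r>-1/2$, $1\le\nu\le2\le\xi$ and $C_0\ge1$. Put $\ell_\theta=h(y\langle W,\theta\rangle)$. Let $\mathcal P$ be the class of distributions satisfying the following assumptions.

**(A1)** The observations are i.i.d., and $\theta_0=(f_0,\beta_0)$ minimizes $E\ell_\theta$ over $\mathcal H_\Gamma\times\mathbb R^p$. We write $\mathcal E(\theta)=E\ell_\theta-E\ell_{\theta_0}$.

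**(A2)** $E\|X\|^4\le C_0$, $s_j\le C_0j^{-\alpha}$ and $E\exp(z_j^2/C_0)\le2$ for all $j$.

**(A3)** $f_0$ satisfies (2), and the support $S$ of $\beta_0$ has at most $s$ elements, where $1\le s\le p$.

**(A4)** $\mathcal E(\theta)\ge\|\theta-\theta_0\|_P^\xi/C_0$ if $\|\theta-\theta_0\|_P\le1/C_0$. Also, $\|\theta\|_P^2$ is within a factor $C_0$ of $\|f\|_\Gamma^2+\|\beta\|^2$.

**(A5)** $\mathcal E(f,\beta_0)\le C_0\|f-f_0\|_\Gamma^\nu$ for all $f$.

Assumptions (A1)–(A4) are those behind (1), with $r$ unrestricted and a weaker tail condition on $X$. Since $h$ is Lipschitz, **(A5) always holds with $\nu=1$**. It only records additional smoothness of the risk when there is some. By convexity, (A4) gives, for all $\theta$,
$$\|f-f_0\|_\Gamma+\|\beta-\beta_0\|\le C\{\mathcal E(\theta)^{1/\xi}+\mathcal E(\theta)\}.\tag{3}$$
Constants $c,C$ do not depend on $n,p,s$, and all $O_p$ statements are uniform over the class considered.

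Define $\psi_n=\sqrt{s\log(ep/s)/n}$ and
$$\phi_n=\begin{cases}n^{-\frac{a\xi}{2a(\xi-1)+1}},&a>1/2\ \text{ or }\ \nu=\xi,\\ \sqrt{\log n/n},&a=1/2,\ \nu<\xi,\\ n^{-\frac{a\nu}{2a(\nu-1)+1}},&a<1/2,\ \nu<\xi.\end{cases}$$
With $d_n=n^{1/(2a(\xi-1)+1)}$ and $D_n=n^{1/(2a(\nu-1)+1)}$, we have $d_n\le D_n\le n$ and
$$n\phi_n^2\asymp\sum_{d_n<j\le2D_n}j^{-2a},\qquad (d_n/n)^{\xi'/2}=d_n^{-a\xi}\lesssim\phi_n,\qquad D_n^{-a\nu}\lesssim\phi_n.\tag{4}$$

For convenience, the sample consists of four parts of size $n$. The first part gives the empirical version $\widehat\Gamma=\sum_j\hat s_j\,\hat e_j\otimes\hat e_j$ of $\Gamma$, where $\hat s_1\ge\hat s_2\ge\cdots$ and $(\hat e_j)$ is an orthonormal basis. Let $V$ be the closed span of $\{\hat e_j:\hat s_j\ge\tau\}$. With $P_n$ the empirical measure of the second part, solve
$$\min_{f\in V,\ \beta}\ P_n\ell_\theta+\lambda_1J(f)^2+\lambda_2\|\beta\|_1,\qquad J(f)^2=\sum_{j>d}\hat s_j^{\,b}\langle f,\hat e_j\rangle^2.\tag{5}$$
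This reduces to a finite convex quadratic program.

Put $K=2\lceil\log n\rceil$. We solve (5) for all
$$d\in\{1,2,4,\dots,2^K\},\quad b\in\{0,1/K,\dots,1\},\quad \tau,\lambda_1,\lambda_2\in\{2^k:k\in\mathbb Z,\ |k|\le K^2\},$$
and also for $\tau=b=0$, with $0^0=1$. The estimator $\hat\theta$ is the candidate with the smallest hinge loss on the third part. The fourth part is reserved for Section 3.

**Theorem 1** *Suppose $\psi_n\to0$.*

*(i) Under (A1)–(A5),*
$$\|\hat f-f_0\|_\Gamma^\xi+\|\hat\beta-\beta_0\|^\xi+\mathcal E(\hat\theta)=O_p\big(\phi_n+\psi_n^{\xi'}\big).$$

*(ii) Let $s\ge2$, and let $C_0$ exceed a constant depending on $\alpha,r,\xi,\nu$. For large $n$, every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal P}P\big\{\mathcal E(\tilde\theta)\ge c(\phi_n+\psi_n^{\xi'})\big\}\ge c.$$
*If $a>1/2$ or $\nu=\xi$, then also $\sup_{\mathcal P}P\{\|\tilde f-f_0\|_\Gamma\ge c\phi_n^{1/\xi}\}\ge c$.*

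Under (A1)–(A4) alone, the functional term is $n^{-a}$ when $a<1/2$. This exponent is known for minimum contrast estimators over large classes (Birgé and Massart, 1993). Here no estimator of $\theta$ improves on it.

We prove the upper bound through four lemmas. The first two are conditional on the first part of the sample. Put
$$\Lambda^2=\frac1n\sum_{j>d,\ \hat s_j\ge\tau}\hat s_j^{-b}\|\hat e_j\|_\Gamma^2.$$

**Lemma 1** *Let $\sigma_i$ be Rademacher variables. Taking the supremum over $f\in V$ and $\beta$ with $\|f\|_\Gamma+\|\beta\|\le u$, $J(f)\le v$ and $\|\beta\|_1\le v'$, we have*
$$E\sup\frac1n\sum_i\sigma_i\langle W_i,\theta\rangle\le C\big\{u(\sqrt{d/n}+\psi_n)+v\Lambda+v'\psi_n/\sqrt s\big\}.$$

**Proof of Lemma 1.** The process $G(f)=n^{-1}\sum_i\sigma_i\langle X_i,f\rangle$ has $EG(f)^2=\|f\|_\Gamma^2/n$. Let $\Pi$ be the orthogonal projection in $\mathcal H_\Gamma$ onto the span of $\hat e_1,\dots,\hat e_d$. Then
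$$G(f)=G(\Pi f)+\sum_{j>d}\langle f,\hat e_j\rangle G(\hat e_j-\Pi\hat e_j).$$
Both $\Pi$ and $I-\Pi$ contract $\|\cdot\|_\Gamma$. By Cauchy–Schwarz, the two terms contribute at most $u\sqrt{d/n}$ and $v\Lambda$.

Next let $\mathbf G\in\mathbb R^p$ be any random vector with $P(|G_j|>x)\le2e^{-cmx^2}$ for all $j$. Take $x_0=C\sqrt{\log(ep/s)/m}$ and $R^2=\sum_j(|G_j|-x_0)_+^2$. Integrating the tails gives
$$\mathbf G^{\rm T}\beta\le x_0\|\beta\|_1+R\|\beta\|\ \text{ for all }\beta,\qquad ER^2\le Cs/m.\tag{6}$$
Apply this to $n^{-1}\sum_i\sigma_i\mathbf z_i$ with $m=n$. □

The next lemma uses the convexity localization of van de Geer (2008). For $f^*\in V$, put $\theta^*=(f^*,\beta_0)$ and
$$\Xi=\mathcal E(\theta^*)+\lambda_1J(f^*)^2+\Lambda^2/\lambda_1+(d/n)^{\xi'/2}+\psi_n^{\xi'}.$$

**Lemma 2** *For each $\epsilon>0$ there are constants $A,M>1$ with the following property. If $A\psi_n\le\lambda_2\sqrt s\le2A\psi_n$ and $M\Xi\le1$, then with probability at least $1-\epsilon$ any solution of (5) has excess risk at most $M\Xi$.*

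**Proof of Lemma 2.** Let $t=M\Xi$ and $\Psi(\theta)=\mathcal E(\theta)+\lambda_1J(f)^2+\lambda_2\|\beta_{S^c}\|_1$ on $V\times\mathbb R^p$. Note that $\Psi(\theta^*)\le t/M$. If $\Psi(\theta)\le t$, then (3) gives
$$\|f-f^*\|_\Gamma+\|\beta-\beta_0\|\le Ct^{1/\xi},\quad J(f-f^*)\le2\sqrt{t/\lambda_1},\quad\|\beta-\beta_0\|_1\le t/\lambda_2+C\sqrt s\,t^{1/\xi}.$$
Let $Z=\sup_{\Psi(\theta)\le t}(P-P_n)(\ell_\theta-\ell_{\theta^*})\ge0$. Symmetrization, contraction and Lemma 1 yield
$$EZ\le Ct\,(M^{-1/\xi'}+M^{-1/2}+A^{-1}).$$

Suppose that a solution has $\Psi>t$. The segment joining it to $\theta^*$ contains a point $\theta$ with $\Psi(\theta)=t$. By convexity, the objective (5) is no larger at $\theta$ than at $\theta^*$. Hence
$$t\le t/M+Z+\lambda_2\sqrt s\,\|\beta-\beta_0\|\le t/M+Z+CAtM^{-1/\xi'}.$$
Choose $A$ and then $M$ large. The last display then forces $Z\ge t/2$, which has probability at most $\epsilon$ by Markov's inequality. □

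The growth condition itself implies a small-ball property in the sense of Mendelson (2015). This controls $\widehat\Gamma$ without further assumptions on the design. Put $\mathcal N(\lambda)=\sum_j\min(1,s_j/\lambda)\le C\lambda^{-1/\alpha}$.

**Lemma 3** *We have $E\hat s_j\le Cj^{-\alpha}$. For each $\lambda>0$, with probability at least $1-C\sqrt{\mathcal N(\lambda)/n}$,*
$$\Gamma\preceq C(\widehat\Gamma+\lambda I).\tag{7}$$

**Proof of Lemma 3.** With $m=\lfloor j/2\rfloor$, Ky Fan's principle gives $(j-m)\hat s_j\le\sum_{k>m}\langle e_k,\widehat\Gamma e_k\rangle$. Taking expectations proves the first claim.

Apply (A4) at $\theta_0+(f,0)$ with $\|f\|_\Gamma=1/C_0$. The Lipschitz property and homogeneity give $E|\langle X,f\rangle|\ge C_0^{-\xi}\|f\|_\Gamma$ for all $f$.

The set $\{\|f\|_\Gamma\le1,\ \lambda\|f\|^2\le1\}$ has Rademacher complexity at most $2\sqrt{\mathcal N(\lambda)/n}$. This follows from Cauchy–Schwarz, applied separately to the coordinates with $s_j>\lambda$ and $s_j\le\lambda$. By symmetrization, contraction and Markov's inequality, with the stated probability the empirical mean of $|\langle X,f\rangle|$ is at least $E|\langle X,f\rangle|-C_0^{-\xi}/2$ throughout this set. Thus $\|f\|_\Gamma=1$ implies either $\lambda\|f\|^2>1$ or $\langle f,\widehat\Gamma f\rangle\ge C_0^{-2\xi}/4$. □

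**Lemma 4** *For each $\epsilon>0$ and large $n$, there are grid values $d,b,\tau,\lambda_1$ and an $f^*\in V$, depending only on the first part of the sample, such that $P\{\Xi\le C_\epsilon(\phi_n+\psi_n^{\xi'})\}\ge1-\epsilon$.*

**Proof of Lemma 4.** Take $d\in[d_n,2d_n]$, so that $(d/n)^{\xi'/2}\lesssim\phi_n$ by (4).

*Case $r\ge0$.* Take $\tau=b=0$ and $f^*=f_0$. Put $\lambda=d^{-\alpha}$, and let $Q$ be the $L^2$ projection onto the closed span of $\{\hat e_j:j>d\}$. Since $\mathcal N(\lambda)\lesssim d=o(n)$, Lemma 3 gives $\|Q\Gamma Q\|=O_p(\lambda)$. Therefore
$$n\Lambda^2=\sum_j\|Q\Gamma^{1/2}e_j\|^2\le\sum_j\min(s_j,\|Q\Gamma Q\|)=O_p(\lambda d).$$

We claim that $J(f_0)=\|Qf_0\|=O_p(\lambda^r)$. If $r\le1/2$ and $v$ is a unit vector in the range of $Q$, then (2) and Jensen's inequality give
$$\langle v,f_0\rangle^2\le C_0\langle v,\Gamma^{2r}v\rangle\le C_0\langle v,\Gamma v\rangle^{2r},$$
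which proves the claim.

If $r>1/2$, the map $x\mapsto(x+\lambda)^r$ is $C\lambda^{-1/2}$-Lipschitz on bounded subsets of $[0,\infty)$. The same bound holds for positive operators in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Also $\|\widehat\Gamma-\Gamma\|_{HS}=O_p(n^{-1/2})$ by (A2). Hence
$$\|Qf_0\|\le C\|Q(\Gamma+\lambda I)^r\|\le C(\hat s_{d+1}+\lambda)^r+O_p((n\lambda)^{-1/2})=O_p(\lambda^r),$$
where we used $d^{2a}\lesssim n$. Since $\phi_n^2\asymp\lambda^{1+2r}d/n$, the choice $\lambda_1\asymp\phi_n\lambda^{-2r}$ completes this case.

*Case $r<0$.* Take $b\in[-2r,-2r+1/K]$ and $\lambda_1\asymp\phi_n$. Take $\tau\asymp D_n^{-\alpha}$, with a constant so large that (7) holds at $\lambda=\tau$ with probability at least $1-\epsilon/2$. On this event,
$$n\Lambda^2\le C\sum_{d<j\le2D_n}\hat s_j^{1-b}+C\tau^{-b}\sum_{j>2D_n}\hat s_j.$$
The right side has expectation $O(n\phi_n^2)$, by Lemma 3, Jensen's inequality, (4) and $n^{1/K}\le C$.

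Let $f_\tau=\sum_{s_j\ge\tau}f_{0j}e_j$, and let $f^*$ be its $L^2$ projection onto $V$. By (2), $\|f_\tau\|^2\le C_0\tau^{2r}$ and $\|f_0-f_\tau\|_\Gamma^2\le C_0\tau^{1+2r}$. By (7), $\|f_\tau-f^*\|_\Gamma^2\le C\tau\|f_\tau\|^2$. So (A5) gives $\mathcal E(\theta^*)\lesssim D_n^{-a\nu}\lesssim\phi_n$.

Finally, operator concavity of $x^b$ gives
$$EJ(f^*)^2\le E\langle f_\tau,\widehat\Gamma^bf_\tau\rangle\le\langle f_\tau,\Gamma^bf_\tau\rangle\le C.$$
Markov's inequality finishes the proof. □

**Proof of Theorem 1(i).** By Lemmas 2 and 4, the best of the $O(K^8)$ candidates has excess risk $O_p(\phi_n+\psi_n^{\xi'})$.

Condition on the candidates, and put $\iota=CK^4/\sqrt{\epsilon n}$. By Chebyshev's inequality and a union bound, with probability at least $1-\epsilon$ the validation mean of $\ell_\theta-\ell_{\theta_0}$ is within $\iota\|\theta-\theta_0\|_P$ of $\mathcal E(\theta)$ for every candidate. By (3) and Young's inequality, this error is at most $\mathcal E(\theta)/2+C\iota^{\xi'}$ for large $n$.

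Hence $\mathcal E(\hat\theta)$ is at most three times the best excess risk plus $C\iota^{\xi'}$. The last term is $o(\phi_n)$ by (4), because $d_n$ is a positive power of $n$. Now apply (3). □

For the lower bounds we construct distributions whose risk is an explicit convex function. In these constructions, constants depend only on $\alpha,r,\xi,\nu$. Fix an orthonormal basis $(e_j)$, let $y$ be a fair sign independent of $U$, and set
$$W=yU,\qquad U=\Big(\sum_jj^{-\alpha/2}v_je_j,\ (u_0,\mathbf u)\Big),\qquad\mathbf u\in\mathbb R^{p-1}.$$
Write $x_j=j^{-\alpha/2}f_j$, $\beta=(\beta_1,\mathbf t)$ and $\vartheta=(x,\mathbf t)\in\ell^2\times\mathbb R^{p-1}$. Then $y\langle W,\theta\rangle=u_0\beta_1+\langle v,x\rangle+\mathbf u^{\rm T}\mathbf t$.

Take a finite index set $I$ with probability weights $\pi_j$, and numbers $w_j>0$, $0<\rho_j\le1/2$, $|\eta_j|\le\rho_j/2$ and $\kappa,\zeta\ge0$. The law of $U$ is the following mixture. Unlisted coordinates are zero, and auxiliary draws are independent.

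1. With probability $10/18$, $u_0=1$. With probability $5/18$, $u_0=-1$.
2. With probability $1/18$, all coordinates of $v$ and $\mathbf u$ are fair signs, and $u_0=1+T$, where $P(T\le z)=z^{\xi-1}$ on $[0,1]$.
3. With probability $1/18$, draw $j\sim\pi$. With probability $1-2\rho_j$, set $U=0$. Otherwise set $v_j=\pm\pi_j^{-1/2}$ with a fair sign, $u_1=\kappa$, and draw $u_0$ uniformly from $[1,1+w_j]$.
4. With probability $1/18$, draw $j\sim\pi$ and a sign $\sigma$ with mean $\eta_j$. Set $v_j=\sigma\pi_j^{-1/2}$ and $u_1=-\kappa\zeta$.

Put $\bar x_j=x_j/\sqrt{\pi_j}$. Define $\Phi$ and $\varphi_j$, both zero at zero, by
$$\Phi'(z)=\tfrac12\operatorname{sign}(z)\min(|z|,1)^{\xi-1},\qquad\varphi_j'(z)=\rho_j\min(z_+/w_j,1).$$
Let $B(\vartheta)=E\Phi(Z_\vartheta)$, where $Z_\vartheta$ is the Rademacher sum with coefficients $\vartheta$. At $\beta_1=1$, we have $18E\ell_\theta=\text{const}+F(\vartheta)+R(\vartheta)$, with
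$$F(\vartheta)=B(\vartheta)+\sum_{j\in I}\pi_j\big\{\varphi_j(\bar x_j-\kappa t_1)+\varphi_j(-\bar x_j-\kappa t_1)-\eta_j\bar x_j\big\}+\kappa\zeta t_1$$
and $R(\vartheta)=E(\sigma\bar x_j-\kappa\zeta t_1-1)_+$, the expectation being over component 4.

The function $B$ is convex and even in each coordinate. Its Taylor remainder $D=B(\vartheta+\vartheta')-B(\vartheta)-\langle\nabla B(\vartheta),\vartheta'\rangle$ satisfies
$$D\le C\|\vartheta'\|^\nu,\qquad D\le C(\|\vartheta\|+\|\vartheta'\|)^{\xi-2}\|\vartheta'\|^2,\tag{8}$$
$$D\ge c\|\vartheta'\|^\xi\quad\text{if }\|\vartheta\|,\|\vartheta+\vartheta'\|\le1/10.\tag{9}$$
The first bound holds because $\Phi'$ is bounded and Lipschitz. The second follows from $\Phi''(z)\le C|z|^{\xi-2}$ and Khintchine's inequality. For (9), the Paley–Zygmund inequality gives $P(|Z_{\vartheta'}|\ge\|\vartheta'\|/2)\ge3/16$. Both $Z_\vartheta$ and $Z_{\vartheta+\vartheta'}$ lie in $[-1,1]$ except with probability at most $1/50$. On that interval, $\Phi(z)=|z|^\xi/(2\xi)$ is uniformly convex of order $\xi$.

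**Lemma 5** *Suppose $\min I\to\infty$, $\pi_j\gtrsim j^{-\alpha}$, $w_j\le j^{-a}$ and $\rho_j\lesssim w_j^{\nu-1}$. Suppose also that either $\kappa=0$, or*
$$w_j=w,\quad\rho_j=\rho,\quad\zeta\le\rho,\quad\kappa=w/\delta\lesssim1,\quad\text{where }\delta=(w\rho)^{1/\xi}.$$
*For large $C_0$ and $n$, the distribution belongs to $\mathcal P$ with $s=2$. Its target has $\beta_1=1$ and $\vartheta=\vartheta^0$, the unique minimizer of $F$. Moreover,*
$$18\,\mathcal E(\theta)\ge|\beta_1-1|+F(\vartheta)-F(\vartheta^0).\tag{10}$$

**Proof of Lemma 5.** Since $\varphi_j(z)\ge\rho_j(z-w_j)_+$,
$$F(\vartheta)\ge B(\vartheta)-\sum_j\pi_j\rho_jw_j-2\delta^{\xi-1}|t_1|,$$
where the last term is absent if $\kappa=0$. By (9), $F>0=F(0)$ on the sphere of radius $1/20$ for large $n$. So $F$ has a minimizer $\vartheta^0$ inside this sphere, and $\|\vartheta^0\|\le C\delta$ when $\kappa>0$. As $F-B$ is convex, (9) gives
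$$F(\vartheta)-F(\vartheta^0)\ge c\|\vartheta-\vartheta^0\|^\xi\qquad(\|\vartheta\|\le1/10).\tag{11}$$
In particular, the minimizer is unique.

By symmetry, $x_j^0=0$ for $j\notin I$ and $t_k^0=0$ for $k>1$. Reducing $|\bar x_j|$ to $w_j+\kappa|t_1|$ does not increase $F$, because $|\eta_j|\le\rho_j$. Hence $|\bar x_j^0|\le w_j+\kappa|t_1^0|\le Cw_j$. For large $n$ it follows that $|\bar x_j^0|+\kappa\zeta|t_1^0|\le1/2$, so $R(\vartheta^0)=0$.

Component 1 contributes at least $10+5|\beta_1-1|$ to $18E\ell_\theta$, with equality at $\beta_1=1$. The other components together are 4-Lipschitz in $\beta_1$. This proves (10) and (A1).

The variables $\|X\|$ and $\|\mathbf z\|_\infty$ are bounded, and $\Gamma$ is diagonal with entries of order $j^{-\alpha}$. This gives (A2). The bound $\sum_jj^{2a}(x_j^0)^2\le C$ gives (A3). Every component has second moment at most $C(\beta_1^2+\|\vartheta\|^2)$ in direction $\theta$, and component 2 gives the reverse bound. Together with (10) and (11), this proves (A4).

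For (A5), note that $\nabla F(\vartheta^0)=0$ and $|\varphi_j'(z)-\varphi_j'(z')|\le C|z-z'|^{\nu-1}$. Also $R(x,\mathbf t^0)\le\sum_j\pi_j(|\bar x_j-\bar x_j^0|-1/2)_+$. By (8) and Jensen's inequality,
$$\mathcal E(f,\beta_0)\le C\|x-x^0\|^\nu+C\sum_j\pi_j|\bar x_j-\bar x_j^0|^\nu\le C\|x-x^0\|^\nu.\qquad\square$$

**Proof of Theorem 1(ii).** It suffices to treat the two terms separately.

*The functional term.* If $a=1/2$ and $\nu<\xi$, let $I$ consist of the integers in $(d_n,\sqrt{d_nD_n}]$. Otherwise let $I=\{N+1,\dots,2N\}$, where
$$N=\lfloor d_n\rfloor\ \text{ if }a\ge1/2,\qquad N=\lfloor D_n\rfloor\ \text{ if }a<1/2.\tag{12}$$
For $\omega\in\{\pm1\}^I$, take
$$\kappa=0,\quad\pi_j\propto1/j,\quad w_j=c_1j^{-a},\quad\rho_j=1/(4\sqrt{n\pi_j}),\quad\eta_j=\omega_j\rho_j/2.$$
The condition $\rho_j\lesssim w_j^{\nu-1}$ follows from $j^\nu\log n=o(n)$ in the first case and from $N\le D_n$ in the second. So Lemma 5 applies. Moreover, $G:=\sum_j\pi_j\rho_jw_j/8\asymp c_1\phi_n$. Give index $j$ the weight $\pi_j\rho_jw_j/(8G)$.

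The function $g_j(z)=\varphi_j(|z|)-\eta_jz$ has minimum $-\rho_jw_j/8$ at $\omega_jw_j/2$, and is nonnegative when $\omega_jz\le0$. At the point with $\bar x_j=\omega_jw_j/2$ and all other coordinates zero, $B\le Cc_1^\xi d_n^{-a\xi}$. By (4), this is at most $G/64$ for small $c_1$. Hence $\min F\le-G+G/64$.

Let $H$ be the total weight of the indices with $\omega_j\tilde f_j\le0$. Then (10) gives
$$18\,\mathcal E(\tilde\theta)\ge(H-1/64)G.$$
Sample laws that differ only in $\omega_j$ have Kullback–Leibler divergence at most $(4n\pi_j/18)\cdot3\eta_j^2=1/96$, and so total variation distance below $1/2$. For uniform $\omega$, Assouad's argument gives $EH\ge1/4$. Thus $P(H\ge1/8)\ge1/7$, which proves the bound $c\phi_n$.

For the claim about $\tilde f$, we have $\sum_j\pi_j\{g_j(\bar x_j^0)-\min g_j\}\le G/64$. If $\omega_j\bar x_j^0<w_j/4$, the term in braces is at least $\rho_jw_j/32$. Such indices therefore have total weight at most $1/16$. When $H\ge1/8$, the error in $\bar x_j$ is at least $w_j/4$ on a set of weight at least $1/16$. If $a>1/2$ or $\nu=\xi$, this gives $\|\tilde f-f_0\|_\Gamma\gtrsim N^{-a}\asymp\phi_n^{1/\xi}$.

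*The sparse term.* Put $k=s-1$ and $m=c_2\psi_n$. Let $\omega\in\{0,\pm k^{-1/2}\}^{p-1}$ be a unit vector. Replace component 3 by $U=0$. In component 4, let $v=0$ and $u_0=0$, and let $\mathbf u$ consist of independent signs with mean vector $m\omega$. Now
$$F(\vartheta)=B(\vartheta)+E(1-\mathbf u^{\rm T}\mathbf t)_+-1\ge B(\vartheta)-m\|\mathbf t\|.$$
As in Lemma 5, $F$ has a unique minimizer near zero, and (10) and (11) hold. By symmetry, the minimizer is $(0,z_0\omega)$, with $z_0$ independent of $\omega$. Assumptions (A1)–(A4) follow as before, and (A5) follows from (8).

The inequality $(1-z)_+\le1-z+|z|^\xi$ gives $F(0,z\omega)\le Cz^\xi-mz$ for $z>0$. Thus $-m|z_0|\le\min F\le-cm^{\xi'}$, and $|z_0|\ge cm^{1/(\xi-1)}$.

The Varshamov–Gilbert bound provides a $c$-separated family of such $\omega$ whose cardinality has logarithm at least $cs\log(ep/s)$. The pairwise divergences of the sample laws are at most $Cnm^2$. For small $c_2$, Fano's inequality, or the two-point bound if the family has two members (Tsybakov, 2009, Chapter 2), yields
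$$\inf_{\tilde\beta}\sup_{\mathcal P}P\big\{\|\tilde\beta-\beta_0\|\ge c\psi_n^{1/(\xi-1)}\big\}\ge c.\tag{13}$$
By (3), this gives the excess risk bound $c\psi_n^{\xi'}$. □

## 3. Rate for the linear part

We first show that the bound for $\hat\beta$ in Theorem 1 is essentially optimal under (A1)–(A5).

**Theorem 2** *Under the conditions of Theorem 1(ii), for large $n$ every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal P}P\Big\{\|\tilde\beta-\beta_0\|\ge c\Big(\frac{\phi_n^{1/\xi}}{\log^2n}+\psi_n^{1/(\xi-1)}\Big)\Big\}\ge c.$$

The proof makes one linear coefficient depend on $\sum_j|\eta_j|$, and then uses the moment matching method of Lepski et al. (1999). We need the following fact (Cai and Low, 2011, Lemma 1, together with Bernstein's theorem on approximating $|z|$). For each even $K$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $K$, such that $m_i=\int|z|\,d\mu_i$ satisfy $m_1-m_0\ge c/K$.

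**Proof of Theorem 2.** By (13), only the first term needs proof. Take $N$ from (12), $I=\{N+1,\dots,2N\}$, $\pi_j=1/N$ and $\rho=\frac12\sqrt{N/n}$. Let $w=N^{-a}/K$ if $a\ge1/2$ and $\xi>2$, and let $w=N^{-a}$ otherwise. The definitions of $d_n$ and $D_n$ give $\rho\lesssim w^{\nu-1}$, $w\rho\gtrsim\phi_nK^{-3/2}$ and
$$w\lesssim\rho\ \text{ if }\xi=2,\qquad w^{\xi-1}=o(\rho/K)\ \text{ if }\xi>2.\tag{14}$$
Put $\delta=(w\rho)^{1/\xi}$ and $\kappa=w/\delta$. By (14), $\kappa\lesssim1$.

Let $\chi=1/2$ if $\xi=2$ and $\chi=0$ otherwise. Set
$$q=\frac{\rho}{\rho+\chi w}\asymp1,\qquad\zeta=\frac{q\rho(m_0+m_1)}4.$$
Under prior $i\in\{0,1\}$, draw the variables $2\eta_j/\rho$ independently from $\mu_i$. By Lemma 5, every resulting distribution is in $\mathcal P$.

*Separation.* Let $x^*$ minimize $F(\cdot,0)$. As in Lemma 5, it is supported on $I$ and $|\bar x_j^*|\le w$. Write $\nabla_xB(x^*,0)=\chi x^*+\varepsilon$. By Bessel's and Khintchine's inequalities, $\|\varepsilon\|\le Cw^2$ if $\xi=2$, and $\|\varepsilon\|\le Cw^{\xi-1}$ if $\xi>2$. In both cases, (14) gives $\|\varepsilon\|=o(\rho/K)$ uniformly in $\eta$.

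The first-order conditions read $(\rho/w+\chi)\bar x_j^*=\eta_j-\sqrt N\varepsilon_j$. Therefore
$$g:=-\frac{\partial F}{\partial t_1}(x^*,0)=\kappa\Big(\frac{\rho}{wN}\sum_j|\bar x_j^*|-\zeta\Big)=\kappa\Big(\frac qN\sum_j|\eta_j|-\zeta+o(\rho/K)\Big).$$
Under prior $i$, $N^{-1}\sum_j|\eta_j|=\rho\{m_i+O_p(N^{-1/2})\}/2$. So, with probability tending to one, $g<0$ under prior 0, and $g\ge c\kappa\rho/K=c\delta^{\xi-1}/K$ under prior 1.

All other partial derivatives of $F$ vanish at $(x^*,0)$. Convexity gives
$$0\le F(x^*,0)-F(\vartheta^0)\le g\,t_1^0.\tag{15}$$
Thus $g<0$ implies $t_1^0\le0$.

Now suppose $g\ge c\delta^{\xi-1}/K$. By (8), $w\lesssim\delta$ and $\kappa^2\rho/w=\delta^{\xi-2}$, moving $t_1$ from $0$ to $z\in[0,\delta]$ decreases $F$ by at least $gz-C\delta^{\xi-2}z^2$. For $z=c'\delta/K$ with $c'$ small, this is at least $gz/2$. Then (15) gives
$$t_1^0\ge\frac{c'\delta}{2K}\gtrsim\frac{\phi_n^{1/\xi}}{\log^2n}.$$

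*Indistinguishability.* Reveal the component and the index $j$ of each observation. Only the signs $\sigma$ in component 4 depend on $\eta$. Let $n_j$ be the number of these signs with index $j$. Under prior $i$, the blocks of signs are conditionally independent. Relative to fair signs, block $j$ has density
$$\sum_{A\subseteq\{1,\dots,n_j\}}(\rho/2)^{|A|}\Big(\int z^{|A|}d\mu_i\Big)\prod_{l\in A}\sigma_l.$$
The terms with $|A|\le K$ agree under the two priors. By orthogonality, the total variation distance for this block is at most $\{\sum_{k>K}\binom{n_j}k(\rho/2)^{2k}\}^{1/2}$.

Since $E\binom{n_j}k\le(n/N)^k$ and $(\rho/2)^2=N/(16n)$, this bound has mean at most $4^{-K}$. The two mixtures of sample laws are therefore within $N4^{-K}\to0$ in total variation. Every test between them has error probabilities summing to at least $1-o(1)$. The separation of $t_1^0=\beta_{02}$ proves the theorem. □

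A faster rate therefore requires further structure. From now on $\xi=2$. We take $r\le0$, which loses nothing because (2) implies the same condition for smaller $r$, up to a constant. Write $\Delta=\beta-\beta_0$ and $h'(x)=-1\{x<1\}$. For $\mathbf g_0=(g_{01},\dots,g_{0p})^{\rm T}\in\mathcal H_\Gamma^p$, define the orthogonalized score
$$\mathbf m(\theta)=E\big[h'(y\langle W,\theta\rangle)\,y\,(\mathbf z-\langle X,\mathbf g_0\rangle)\big].$$
We assume that some $\mathbf g_0$, which need not be known, satisfies the following.

**(B1)** Each $g_{0j}$ satisfies (2), and $\|\mathbf g_0^{\rm T}\mathbf v\|_\Gamma\le C_0\|\mathbf v\|$ for all $\mathbf v$. If $r<0$, then also $E\langle X,f\rangle^4\le C_0\|f\|_\Gamma^4$ for all $f$.

**(B2)** If $n^{-1/4}\le\delta\le1/C_0$ and $\|\theta-\theta_0\|_P\le\delta$, then $\Delta^{\rm T}\mathbf m(\theta)\ge\|\Delta\|^2/C_0-C_0\delta^2\|\Delta\|$.

**(B3)** For the same $\delta$ and $\theta$, $\|\mathbf m(\theta)\|\le C_0(\|\Delta\|+\delta^2)$. Also, $\mathcal E(\theta)\le C_0\|\theta-\theta_0\|_P^2$ for all $\theta$.

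Convexity gives $\Delta^{\rm T}\mathbf m(\theta)\ge\mathcal E(\theta)-\mathcal E(f+\mathbf g_0^{\rm T}\Delta,\beta_0)$. So (B2) follows from the approximate convexity inequality of ZZL, imposed at each small radius. Assumption (B3) is its upper counterpart, and ZZL do not impose it.

We use a different estimator from theirs. The proof of their Theorem 2 applies the contraction inequality to maps that vary with $f$ inside the supremum. We could not justify that step and do not rely on it.

Put $\gamma=n^{-1/2}$, $\tau=\gamma^{1/(1+2r)}$ and $\Omega=(\widehat\Gamma+\tau I)^{2r}$. Given $\beta$ and $m$ fresh observations, start from $f_1=\hat f$ and compute
$$a_i=y_ih'\big(y_i(\langle X_i,f_i\rangle+\mathbf z_i^{\rm T}\beta)\big),\qquad f_{i+1}=f_i-\gamma a_i\Omega X_i .$$
Then update
$$\beta^+=\mathsf H(\beta-\mu\widehat{\mathbf m}),\qquad\widehat{\mathbf m}=\frac1m\sum_{i=1}^ma_i\mathbf z_i,\tag{16}$$
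where $\mathsf H$ keeps the $As$ entries of largest modulus. The steps in $f$ telescope, and this orthogonalizes $\widehat{\mathbf m}$ without estimating $\mathbf g_0$. The telescoping property is the gradient equilibrium of Angelopoulos et al. (2025). The thresholding argument is that of Jain et al. (2014).

The constants $\mu>0$, $A\in\mathbb N$ and $q\in(0,1)$ are chosen in the proof. If $\psi_n^2\ge\phi_n$, let $\check\beta=\mathsf H(\hat\beta)$. Otherwise, let $k_*$ be the least positive integer with $q^{k_*}\le n^{1/4}\psi_n$. Starting from $\hat\beta$, apply (16) for $k=1,\dots,k_*$, using disjoint batches of sizes $\lfloor(1-q)q^{k_*-k}n\rfloor$ from the fourth part of the sample. Call the result $\check\beta$.

**Theorem 3** *Assume (A1)–(A4) with $\xi=2$, and (B1)–(B3). If $a>1/2$ and $\psi_n\to0$, then*
$$\|\check\beta-\beta_0\|=O_p\Big(\sqrt{\frac{s\log(ep/s)}n}\Big),\qquad\|\check\beta-\beta_0\|_1=O_p\Big(s\sqrt{\frac{\log(ep/s)}n}\Big).$$

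**Proof of Theorem 3.** The second bound follows from the first by sparsity.

For a vector $\mathbf v$, let $\mathcal J$ be the union of $S$ and the indices kept by $\mathsf H$, so that $|\mathcal J|\le(A+1)s$. If $As<p$, then $\|\mathsf H(\mathbf v)-\mathbf v_{\mathcal J}\|^2$ is the sum of the $|\mathcal J|-As$ smallest squares in $\mathbf v_{\mathcal J}$. Also, $\|\mathbf v_{\mathcal J}-\beta_0\|^2$ is at least the sum of the $|\mathcal J|-s$ smallest squares. The first sum is at most $1/A$ times the second, so
$$\|\mathsf H(\mathbf v)-\beta_0\|\le(1+A^{-1/2})\|(\mathbf v-\beta_0)_{\mathcal J}\|.\tag{17}$$
This bound is trivial if $As\ge p$. With Theorem 1, it settles the case $\psi_n^2\ge\phi_n$.

Now let $\psi_n^2<\phi_n$. Since $a>1/2$, we have $\phi_n=o(\gamma)$. Hence $n^{1/4}\psi_n\to0$ and $\|\hat\theta-\theta_0\|_P=o_p(n^{-1/4})$.

*Population contraction.* Take $\mu=1/(8C_0^3)$ and $q_0^2=1-1/(16C_0^4)$. For all $f$ and $\|\Delta\|\le1$,
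$$\|\Delta-\mu\mathbf m(\theta)\|\le q_0\|\Delta\|+C\{\mathcal E(\theta)+\gamma\}.\tag{18}$$
To see this, put $\delta=\max(\|\theta-\theta_0\|_P,n^{-1/4})$. If $\delta>1/C_0$, the left side is bounded and $\mathcal E(\theta)\ge c$. If $\delta\le1/C_0$ and $\|\Delta\|\ge2C_0^2\delta^2$, expand the square and use (B2) and (B3). In the remaining case, (B3) bounds the left side by $C\delta^2$, and (A4) applies. Choose $A$ so that $q=(1+A^{-1/2})q_0<1$.

*The operator $\Omega$.* If $r<0$, the moment condition in (B1) gives
$$E\|(\Gamma+\tau I)^{-1/2}(\widehat\Gamma-\Gamma)(\Gamma+\tau I)^{-1/2}\|_{HS}^2\le C_0\mathcal N(\tau)^2/n\le Cn^{1/(2a)-1}\to0.$$
By operator monotonicity of $x^{-2r}$, with probability tending to one $\Omega$ is within a factor 2 of $(\Gamma+\tau I)^{2r}$ in the operator order. This is trivial for $r=0$.

Put $|f|^2=\langle f,\Omega^{-1}f\rangle$, and let $\bar g_j$ be $g_{0j}$ truncated to the eigenvalues $s_k\ge\tau$. On this event,
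$$\operatorname{tr}(\Omega\Gamma)\le C\sum_kk^{-2a}\le C,\qquad\max_j|\bar g_j|\le C,\qquad\max_j\|g_{0j}-\bar g_j\|_\Gamma\le C\sqrt\gamma.\tag{19}$$
Condition on the first three parts of the sample, and suppose that (19) holds and $\|\hat f-f_0\|_\Gamma+\|\hat\beta-\beta_0\|\le\sqrt\gamma$.

*One batch.* Suppose $\|\Delta\|\le\sqrt\gamma$, and put $\theta_i=(f_i,\beta)$. Expand $|f_{i+1}-f_1|^2$, use the subgradient inequality, and sum over $i$. By (B3) and (19),
$$\frac{E|f_{m+1}-f_1|^2}{2\gamma m}+\frac1m\sum_iE\mathcal E(\theta_i)\le\mathcal E(\theta_1)+\frac\gamma2\operatorname{tr}(\Omega\Gamma)\le C\gamma.\tag{20}$$
Let $E_i$ denote expectation given the past before observation $i$. Let $\mathbf G$ and $G'$ be the averages of $a_i\mathbf z_i-E_i[a_i\mathbf z_i]$ and $a_iX_i-E_i[a_iX_i]$. Then
$$\widehat{\mathbf m}-\frac1m\sum_i\mathbf m(\theta_i)=\mathbf G+\Big\langle\frac{\Omega^{-1}(f_1-f_{m+1})}{\gamma m}-G',\ \bar{\mathbf g}\Big\rangle+\frac1m\sum_iE_i\big[a_i\langle X_i,\mathbf g_0-\bar{\mathbf g}\rangle\big].$$
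The martingale increments in $\mathbf G$ are conditionally sub-Gaussian, so (6) applies to the first term. The second term has expected maximum norm at most $C/\sqrt m$, by (19), (20) and $E\|\Omega^{1/2}G'\|^2\le C/m$.

For the third term, convexity and (B3) give
$$z\,E_i[a_i\langle X_i,g\rangle]\le C_0(\|\theta_i-\theta_0\|_P+|z|\,\|g\|_\Gamma)^2\qquad(z\in\mathbb R,\ g\in\mathcal H_\Gamma).$$
Optimizing over $z$, and using $|a_i|\le1$ and (A4), we obtain
$$|E_i[a_i\langle X_i,g\rangle]|\le C\|g\|_\Gamma\min(1,\|\theta_i-\theta_0\|_P)\le C\|g\|_\Gamma\,\mathcal E(\theta_i)^{1/2}.$$
By (19) and (20), the third term has expected maximum norm at most $C\gamma\le C/\sqrt m$. Combining these bounds with (17), (18) and (20) gives
$$E\|\beta^+-\beta_0\|\le q\|\Delta\|+C\psi_n\sqrt{n/m}.$$

*Iteration.* Let $\Delta_k$ be the error after $k$ batches, and put $b_k=E[\|\Delta_k\|\,1\{\max_{i<k}\|\Delta_i\|\le\sqrt\gamma\}]$. The last display gives, by induction,
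$$b_k\le q^k\|\Delta_0\|+C\psi_nq^{-(k_*-k)/2}.$$
The conditional probability that some $\|\Delta_k\|$ exceeds $\sqrt\gamma$ is at most
$$n^{1/4}\sum_kb_k\le Cn^{1/4}\|\Delta_0\|+C(n^{1/4}\psi_n)^{1/2}=o_p(1).$$
Finally, $b_{k_*}\le C\psi_n$, and Markov's inequality completes the proof. □

## 4. Discussions on assumptions (B1)–(B3)

We check the assumptions for two Gaussian classes with opposite means and a common covariance, so that $U=yW$ is Gaussian. Related calculations appear in Koo et al. (2008) and in Section 4 of ZZL.

Let $\mu(\theta)$ and $\sigma(\theta)$ be the mean and standard deviation of $\langle U,\theta\rangle$. Suppose that $\varrho=\sup_{\theta\ne0}\mu(\theta)/\sigma(\theta)$ is bounded away from zero and infinity. Then $\sigma$ is a Hilbert norm equivalent to $\|\cdot\|_P$. The risk is $E(1-\mu(\theta)-\sigma(\theta)Z)_+$, with $Z$ standard normal.

The risk decreases in $\mu$, so $\theta_0$ is proportional to the representer of $\mu$ in the covariance inner product. Its length $\sigma_0$ minimizes $E(1-\sigma(\varrho+Z))_+$ over $\sigma\ge0$, which gives $\sigma_0\asymp1$. The risk is a smooth function of $(\mu,\sigma)$ for $\sigma>0$. It therefore has a bounded third derivative on a fixed $\|\cdot\|_P$-ball around $\theta_0$.

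Let $p_0\asymp1$ be the density of $\langle U,\theta_0\rangle$ at 1. Write $\theta=z\theta_0+\theta'$, where the scores of $\theta'$ and $\theta_0$ are uncorrelated. Then $\mu(\theta')=0$, and the Hessian at $\theta_0$ is
$$H(\theta,\theta)=p_0E\big[\langle U,\theta\rangle^2\mid\langle U,\theta_0\rangle=1\big]=p_0\{z^2+\sigma(\theta')^2\}\asymp\|\theta\|_P^2.$$
This gives the growth bounds in (A4) and (B3) near $\theta_0$. The upper bound extends to all $\theta$ by the Lipschitz property.

Assume the norm equivalence in (A4), and let $(g_{0j},0)$ be the $H$-projection of the $j$th linear direction onto the functional directions. Then $\|\mathbf g_0^{\rm T}\mathbf v\|_\Gamma\le C\|\mathbf v\|$. Since $\mathbf v^{\rm T}\mathbf m(\theta)$ is the derivative of the risk in direction $(-\mathbf g_0^{\rm T}\mathbf v,\mathbf v)$, Taylor's formula gives
$$\|\mathbf m(\theta)-\widetilde H\Delta\|\le C\|\theta-\theta_0\|_P^2.$$
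Here $\widetilde H$ is the Schur complement of $H$, and its eigenvalues are of order one. This proves (B2) and (B3). The fourth moment condition holds for every Gaussian variable.

Finally, $H$ is a linear combination of the covariance form and $\mu\otimes\mu$. If $X$ and $\mathbf z$ are independent given $y$, the normal equations therefore make each $g_{0j}$ a bounded multiple of $f_0$. This is the reason for letting $\mathbf g_0$ be as rough as $f_0$ in (B1). We have proved the following.

**Proposition 1** *In this Gaussian model, assume (A2), (A3) and the norm equivalence in (A4). Then (A1)–(A5) hold with $\xi=\nu=2$, and so do (B2) and (B3), after enlarging $C_0$. Assumption (B1) holds if the $g_{0j}$ satisfy (2), which is automatic when $X$ and $\mathbf z$ are independent given $y$.*

## 5. Discussions on the RKHS setting

The proofs of Theorems 1(i) and 3 use only that $X$ takes values in a separable Hilbert space. For a slope regularized in an RKHS with kernel $\mathcal K$, they apply to the predictor $\mathcal K^{1/2}X$, as in the reduction of ZZL. The operator $\Gamma$ is then replaced by $\mathcal K^{1/2}\Gamma\mathcal K^{1/2}$, and $r<0$ allows slopes outside the RKHS. Taking the predictor $\mathcal K(x,\cdot)$ gives the same upper bounds for the model of Xia et al. (2021). Our lower bounds range over designs, and we do not claim them for each fixed kernel.

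Two gaps remain for the linear part. Theorems 1 and 2 differ by a logarithmic factor. Theorem 3 uses tuning that depends on $s$ and on the parameters in the assumptions, and it does not determine the rate under (B1)–(B3) when $a\le1/2$.
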